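\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\usepackage{babel}
\begin{document}
\title{The Optimality of Weighted Savitzky-Golay Midpoint Smoothing\\
for Every Spectrum That Rises at Least Linearly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted Savitzky-Golay filter fits a polynomial to a window of data and
returns the fitted value at the midpoint. For a few special measures of
smoothness, positive weights are known that make it the smoothest FIR filter
among those preserving the same polynomials. This paper shows that such weights
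exist, for every odd window length and every degree, whenever smoothness is
measured by integrating the squared gain against a spectrum $f(\theta)$ for
which $f(\theta)/\sin\theta$ is nondecreasing on $(0,\pi)$. It is sufficient that
$f(\theta)/\theta$ be nondecreasing. Moreover, any polynomial-preserving filter
that is not a positively weighted Savitzky-Golay filter is strictly outperformed
by one that is, of the same length and degree, on all of these measures at once.
The linear rate is sharp. In every degree from two upward both results fail if
$f(\theta)/\theta^{\gamma}$ is only required to be nondecreasing for some fixed
$\gamma<1$.
\end{abstract}

\section{Introduction}

The smoothing filter that Savitzky and Golay [1] described in 1964 passes
polynomials of a chosen degree unchanged, but it suppresses high frequencies
poorly. One remedy is to weight the residuals of the fit. Turton [2] did this
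with a triangle. Oxby [3] took the variance of the first difference of the
output noise as the measure of smoothness and found that the best weights for
the Savitzky-Golay (S-G) filter lie on a parabola. The other remedy is to give
up the fit and use a different filter [4]. In particular, the coefficients can
be chosen directly to minimize the output variance for a coloured noise
spectrum, as in the work of Kennedy [5], [6]. Kennedy remarks in [6], for
stopband noise, that the interpretation as a weighted fit is then obscured
because the weighting function is unknown.

The question behind these papers is whether weighting can accomplish everything
that a free choice of coefficients can. Henderson [7] showed in 1916 that it can
for cubic fits when smoothness is measured by third differences. The
corresponding formulas for differences of any order are treated by Greville [8],
and Luati and Proietti [9] obtain the weights from an equivalence between
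weighted and generalized least squares. These results, like Oxby's, come from
exact algebraic identities for the spectra $\sin^{2k}(\theta/2)$. For a general
spectrum there is a test, due to Henderson for cubics and to Sidorenko and
Riedel [10] for any degree $d$: a filter that preserves polynomials of degree $d$
is a fit of that degree with nonnegative weights exactly when its coefficients
change sign at most $d$ times. The test does not say which optimal filters pass
it.

This paper shows that the optimal midpoint filter passes, with strictly positive
weights, for every spectrum $f$ such that $f(\theta)/\sin\theta$ is
nondecreasing. No formula or continuity is required of $f$. It also shows that a
polynomial-preserving filter that is not a positively weighted fit can be
replaced by one that is better for all such spectra, so the replacement can be
made without knowing the spectrum. Finally it shows that, for $d\geq2$, no slower
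power rate of growth is enough.

The word ``spectrum'' is used for $f$ whether it represents the spectral density
of the noise, a penalty on roughness, or the product of the two. Only smoothing
at the midpoint of a window of odd length is considered, and only quadratic
measures of smoothness. Worst-case measures lead to different extremal problems
[11], [12].

\section{The Weighted Savitzky-Golay Filter}

The window contains $q=2M+1$ samples $y_j$, indexed by $j=-M,\dots,M$, and the
output of a filter with real coefficients $c_j$ is $\sum_j c_jy_j$. A degree $d$
with $0\leq d\leq q-2$ is fixed throughout. The filter will be called
\emph{exact} if
\begin{equation}
\sum_j c_j\,p(j)=p(0)\quad\text{for every polynomial $p$ of degree at most $d$.}
\end{equation}
For larger $d$ only the identity filter is exact. It is convenient to put
\begin{equation}
n=\lfloor d/2\rfloor+1,\qquad N=M-n\geq0 .
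\end{equation}

Let $X$ be the matrix with entries $j^k$, $k=0,\dots,d$, and let $u$ be the unit
vector that selects $j=0$. Let $W$ be the diagonal matrix of weights $w_j\geq0$,
at least $d+1$ of which are positive. The weighted S-G filter is
\begin{equation}
c^{w}=WX\left(X^TWX\right)^{-1}X^Tu .
\end{equation}

\begin{lemma}\label{fit}
A filter $c$ equals $c^w$ if and only if it is exact and $c_j=w_jp(j)$ for some
polynomial $p$ of degree at most $d$.
\end{lemma}

\begin{proof}
The two conditions are $X^Tc=X^Tu$ and $c=WXa$ for some vector $a$. Together they
are equivalent to $c=WXa$ with $a=(X^TWX)^{-1}X^Tu$.
\end{proof}

This is the observation underlying the test in [7] and [10]. It shows that $c^w$
has at most $d$ sign changes.

\section{The Smoothness of a Filter for a General Spectrum}

The frequency response of a filter is $H(\theta)=\sum_jc_je^{ij\theta}$. A
\emph{spectrum} is a nonnegative function $f$ on $(0,\pi)$ with a finite positive
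integral, and the corresponding measure of smoothness is
\begin{equation}
s_f(c)=\frac1\pi\int_0^\pi|H(\theta)|^2f(\theta)\,d\theta .
\end{equation}
Oxby's smoothing parameter is the case $f=2\sin^2(\theta/2)$. The quadratic form
$s_f$ is positive definite, so it has a unique minimizer among the exact
filters. This will be called the \emph{optimal filter} for $f$.

A spectrum will be called \emph{rising} if $f(\theta)/\sin\theta$ is
nondecreasing on $(0,\pi)$. Because $\theta/\sin\theta$ increases, this holds
whenever $f(\theta)/\theta$ is nondecreasing. It also holds for
$\sin^\gamma(\theta/2)$ with any real $\gamma\geq1$, which covers differences of
every order. Sums of rising spectra are rising, and so is the restriction of a
rising spectrum to any stopband $[a,\pi]$ with $a<\pi$. The results of the paper
can now be stated.

\begin{theorem}\label{opt}
Let $q$ be odd and $0\leq d\leq q-2$. For every rising spectrum the optimal
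filter is an S-G filter of degree $d$ with strictly positive symmetric weights.
\end{theorem}

\begin{theorem}\label{dom}
Let $q$ be odd and $0\leq d\leq q-2$. Let $c$ be an exact filter of length $q$
that is not an S-G filter of degree $d$ with strictly positive symmetric weights.
Then there is a single strictly positive symmetric weight vector $w$ of length
$q$ such that
\begin{equation}
s_f(c^w)<s_f(c)\quad\text{for every rising spectrum }f .
\end{equation}
\end{theorem}

\begin{theorem}\label{sharp}
Let $d\geq2$ and $0\leq\gamma<1$. There are an odd $q\geq d+2$, a constant $K>0$
and a frequency $b\in(\pi/2,\pi)$ such that the optimal filter for
\begin{equation}\label{bad}
f(\theta)=\theta^\gamma\left(1+K\,\mathbf 1_{[b,\pi]}(\theta)\right)
\end{equation}
has more than $d$ sign changes. It is therefore not an S-G filter of degree $d$
for any nonnegative weights, although $f(\theta)/\theta^\gamma$ is nondecreasing.
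\end{theorem}

Two reductions will be used. First, replacing $c_j$ by $(c_j+c_{-j})/2$ preserves
exactness and replaces $H$ by its real part, so it does not increase any $s_f$.
Optimal filters are therefore symmetric. The response of a symmetric filter is a
real polynomial of degree at most $M$ in
\begin{equation}
x=\sin^2(\theta/2),
\end{equation}
and the filter is exact if and only if $H=1+O(\theta^{2n})$ as $\theta\to0$. The
symmetric exact filters will be identified with their responses, which form the
affine space
\begin{equation}
1+\V,\qquad \V=\operatorname{span}\{x^n,x^{n+1},\dots,x^M\}.
\end{equation}
The space $\V$ has dimension $N+1$. The optimal filter for $f$ is the member of
$1+\V$ that satisfies
\begin{equation}\label{normal}
\int_0^\pi HPf\,d\theta=0\quad\text{for every }P\in\V .
\end{equation}

Second, for $0\leq a<\pi$ let
\begin{equation}
\ip{H}{P}_a=\int_a^\pi HP\sin\theta\,d\theta .
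\end{equation}
If $f$ is rising then $f(\theta)/\sin\theta=\nu([0,\theta])$ almost everywhere for
a nonzero nonnegative measure $\nu$ on $[0,\pi)$. For a symmetric filter this
gives
\begin{equation}\label{layer}
s_f(c)=\frac1\pi\int_{[0,\pi)}\ip{H}{H}_a\,d\nu(a).
\end{equation}
Lowering $\ip HH_a$ for every $a$ therefore lowers $s_f$ for every rising $f$.

\section{The Weighting Function of a Regular Filter}

The signs of the coefficients will be controlled through the zeros of an
auxiliary polynomial. Let $\omega_j=\binom{2M}{M+j}$, and for a real polynomial
$g(z)$ define
\begin{equation}
\B[g](\theta)=\sum_{j=-M}^M(-1)^j\omega_j\,g(j)\,e^{ij\theta}.
\end{equation}
The difference of order $2M$ annihilates polynomials of degree less than $2M$.
Expanding the exponentials therefore gives
\begin{equation}\label{order}
\B[g]=O(\theta^{2M-k})\quad\text{if }\deg g\leq k\leq2M .
\end{equation}
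It follows that $\B$ maps the even polynomials of degree at most $2N$ into $\V$.
The map is one-to-one and the dimensions agree. Each $H\in1+\V$ thus has a unique
even polynomial $\rho$ of degree at most $2N$ with
\begin{equation}\label{rho}
H=1-\B[\rho],\qquad c_j=\delta_{j0}-(-1)^j\omega_j\,\rho(j).
\end{equation}

Let $\sigma(z)=z\rho(z)$. For each real zero $t$ of $\sigma$ define
\begin{equation}\label{Gdef}
G_t=1+\B\left[\frac{t\rho(z)}{z-t}\right]=H+\B\left[\frac{\sigma(z)}{z-t}\right].
\end{equation}
Both quotients are polynomials, and $G_0=1$. The function $G_t$ is a combination
of the $e^{ij\theta}$, $|j|\leq M$, with real coefficients, so $G_t(\pi)$ is real.
Equations \ref{order} and \ref{rho} give its two essential properties:
\begin{equation}\label{Gprop}
G_t'-itG_t=-itH,\qquad G_t=1+O(\theta^{2n+1}).
\end{equation}

The filter $H\in1+\V$ will be called \emph{regular} if the following conditions
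hold.
\begin{enumerate}
\item[(R1)] The central coefficient satisfies $0<c_0<1$.
\item[(R2)] The polynomial $\sigma$ has real zeros $0=t_0<t_1<\dots<t_N<M$ with
$t_{k+1}-t_k>1$ for $0\leq k<N$.
\item[(R3)] $(-1)^kG_{t_k}(\pi)>0$ for $k=0,\dots,N$.
\end{enumerate}
For a regular filter (R1) gives $\rho(0)>0$, and (R2) then gives
\begin{equation}\label{prod}
\rho(z)=\rho(0)\prod_{k=1}^N\left(1-z^2/t_k^2\right).
\end{equation}
The zeros are simple and the degree is the largest allowed. They remain real and
move continuously under small changes in $H$, so the regular filters form an open
subset of $1+\V$.

\begin{lemma}\label{weights}
A regular filter is an S-G filter of degree $d$ with strictly positive symmetric
weights.
\end{lemma}

\begin{proof}
The points $t_1,\dots,t_N$ lie in $(1,M)$. Suppose that $m$ of them are integers.
Each of the $M-1$ intervals $[j,j+1]$, $1\leq j<M$, contains at most one $t_k$.
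An integer $t_k$ belongs to two of the intervals and any other $t_k$ to one. The
number of intervals containing no $t_k$ is therefore $M-1-N-m=n-1-m$. Let
$z_1,\dots,z_{n-1}$ be the midpoints of these empty intervals together with the
$m$ integer values, and put
\begin{equation}\label{w}
p(z)=\prod_{l=1}^{n-1}\left(1-z^2/z_l^2\right),\qquad
w_j=\begin{cases}c_j/p(j)&\text{if }p(j)\neq0,\\ 1&\text{if }p(j)=0.\end{cases}
\end{equation}
The degree of $p$ is $2n-2\leq d$. Also $p(j)=0$ exactly when $c_j=0$, so
$c_j=w_jp(j)$ for all $j$, and $w_0=c_0>0$.

The product $\rho p$ is positive on $[0,1]$. If neither endpoint of $[j,j+1]$ is a
$t_k$ then $\rho p$ has exactly one zero in that interval, and it is simple. If
$j$ is a $t_k$ then it is a double zero of $\rho p$ and the only zero in
$[j-1,j+1]$. Hence $(-1)^{j+1}\rho(j)p(j)>0$ at every $j=1,\dots,M$ that is not a
$t_k$. By Equation \ref{rho} all the weights are positive, and Lemma \ref{fit}
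gives $c=c^w$.
\end{proof}

The weights can be read off without finding $\rho$. The $z_l$ are just the
positive points at which the coefficients cross zero, namely $j+\frac12$ when
$c_jc_{j+1}<0$ and $j$ when $c_j=0$.

To illustrate, let $q=7$, $d=2$ and $f=\sin\theta$. Equation \ref{normal} gives
$H=1-\frac{15}2x^2+7x^3$ and $c=(-7,12,15,24,15,12,-7)/64$. Here
$\rho=(2-z^2)/64$, $t_1=\sqrt2$ and $G_{t_1}(\pi)=-1$, so the filter is regular.
With $z_1=5/2$ the weights $w_0,\dots,w_3$ are proportional to $24/25$, $5/7$,
$4/3$ and $7/11$.

\section{The Boundary of the Set of Regular Filters}

This section shows that a filter on the point of losing regularity can be made
smoother for all rising spectra at once. The filter $H\in1+\V$ will be called
\emph{improvable} if there are $P\in\V$ and $\kappa>0$ such that $P/H$ is bounded
as $\theta\to\pi$ and
\begin{equation}\label{imp}
\ip HP_a\geq\kappa\ip HH_a\quad\text{for }0\leq a<\pi .
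\end{equation}
Since $\ip HH_a$ is positive and continuous on $[0,\pi)$, the boundedness of $P/H$
gives a constant $C$ with $\ip PP_a\leq C\ip HH_a$ for all $a$. With
$\varepsilon=\kappa/C$ it follows that
\begin{equation}\label{better}
\ip{H-\varepsilon P}{H-\varepsilon P}_a\leq\left(1-\kappa^2/C\right)\ip HH_a
\quad\text{for }0\leq a<\pi .
\end{equation}
By Equation \ref{layer} an improvable filter is not optimal for any rising
spectrum.

Three elementary facts will be needed. A sine polynomial of degree at most $k$,
divided by $\sin\theta$, is a polynomial in $x$ of degree at most $k-1$. Next, if
$H$ vanishes to order $m\geq0$ at $\theta=\pi$ and $g$ is continuous, then
\begin{equation}\label{tail}
\frac1{H(\theta)\sin\theta}\int_\theta^\pi g(\phi)H(\phi)\,d\phi
\longrightarrow\frac{g(\pi)}{m+1}\quad\text{as }\theta\to\pi .
\end{equation}
Finally, let $\{g\}$ denote the Taylor polynomial of degree $n-1$ of a function
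$g(x)$ at $x=0$. If $H\in1+\V$ has $N+1$ zeros $x_l$ in $(0,1]$, counted with
multiplicity, then
\begin{equation}\label{factor}
H=D\,\{1/D\},\qquad D=\prod_{l=1}^{N+1}(1-x/x_l),
\end{equation}
because $H/D$ is a polynomial of degree at most $n-1$ that equals $1/D+O(x^n)$.
All Taylor coefficients of $1/D$ are positive.

\begin{lemma}\label{cases}
A filter $H\in1+\V$ is improvable in each of the following cases.
\begin{enumerate}
\item[(a)] $H$ has at most $N$ zeros in $0<x\leq1$, counted with multiplicity.
\item[(b)] $c_0=0$.
\item[(c)] $G_t(\pi)=0$ for a real zero $t$ of $\sigma$.
\item[(d)] $\sigma$ has real zeros $t$ and $t+1$ with $G_t(\pi)G_{t+1}(\pi)<0$.
\end{enumerate}
\end{lemma}

Case (d) is the main step. In cases (b) to (d) the direction $P$ is chosen so that
the integrand in $\ip HP_a$ contains the derivative of a square. This is in the
spirit of the Rellich-Pohozaev multiplier identities for differential equations.

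\begin{proof}
(a) Let $P=x^n\prod_l(1-x/x_l)$, with the product taken over those zeros. Then
$P\in\V$, and $P/H$ extends to a continuous function on $0\leq x\leq1$ that is
positive for $x>0$. The ratio $\ip HP_a/\ip HH_a$ is positive and continuous on
$[0,\pi)$ and has a positive limit as $a\to\pi$. This gives Equation \ref{imp}.

(b) By (a) it can be assumed that Equation \ref{factor} holds. Since $c_0=0$, the
function $Y(\theta)=\int_0^\theta H\,d\phi$ is a sine polynomial of degree at most
$M$. Thus $Y(\pi)=0$, and $Y/\sin\theta$ is a polynomial in $x$ equal to
$g(x)+O(x^n)$, where
\[
g(x)=\frac\theta{\sin\theta}=\frac{\arcsin\sqrt x}{\sqrt x}\,(1-x)^{-1/2}.
\]
The Taylor coefficients of $g$ are positive and $g(0)=1$. The polynomial
$U=D\{g/D\}$ has degree at most $M$, it also equals $g+O(x^n)$, and
$U/H=\{g/D\}/\{1/D\}$ is bounded and at least one on $[0,1]$. Therefore
$P=U-Y/\sin\theta$ belongs to $\V$, and
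\[
\ip HP_a=\ip HU_a+\tfrac12Y(a)^2\geq\ip HH_a .
\]
Since $Y=-\int_\theta^\pi H\,d\phi$, Equation \ref{tail} shows that $P/H$ is
bounded near $\pi$.

(c) Here $t\neq0$, because $G_0=1$. Equation \ref{Gprop} gives
$(|G_t|^2)'=-2tH\im G_t$. The sine polynomial $\im G_t$ has degree at most $M$ and
is $O(\theta^{2n+1})$, so $P=t\,x\,\im G_t/\sin\theta$ belongs to $\V$.
Integration by parts gives
\[
\ip HP_a=-\frac12\int_a^\pi x\,(|G_t|^2)'\,d\theta
=\frac12\sin^2(a/2)\,|G_t(a)|^2+\frac14\int_a^\pi|G_t|^2\sin\theta\,d\theta>0 .
\]
Also $G_t(\theta)=it\int_\theta^\pi e^{it(\theta-\phi)}H(\phi)\,d\phi$, so
$P/H\to t^2/(m+1)>0$ by Equation \ref{tail}. The argument is completed as in (a).

(d) Choose $\alpha,\beta>0$ with $\alpha\beta=1$ and
$\alpha G_t(\pi)+\beta G_{t+1}(\pi)=0$, and define
\begin{equation}
Z=\alpha G_t-\beta e^{-i\theta}G_{t+1},\qquad
E=\alpha t-\beta(t+1)e^{i\theta},\qquad Y=\im(EZ).
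\end{equation}
Then $Z(\pi)=0$. Equation \ref{Gprop}, applied at $t$ and at $t+1$, gives
$Z'-itZ=-iH\overline E$, and therefore
\begin{equation}\label{square}
(|Z|^2)'=-2HY .
\end{equation}
Multiplying out the product gives
\[
EZ=\alpha^2t\,G_t+\beta^2(t+1)G_{t+1}-t\,e^{-i\theta}G_{t+1}-(t+1)e^{i\theta}G_t .
\]
So $Y$ is a sine polynomial of degree at most $M+1$, and the second part of
Equation \ref{Gprop} shows that
\[
Y=t\sin\theta-(t+1)\sin\theta+O(\theta^{2n+1})=-\sin\theta+O(\theta^{2n+1}).
\]
Hence $P=H+Y/\sin\theta$ belongs to $\V$. Equation \ref{square} now gives
\begin{equation}
\ip HP_a=\ip HH_a+\tfrac12|Z(a)|^2\geq\ip HH_a .
\end{equation}
Finally $Z(\theta)=i\int_\theta^\pi e^{it(\theta-\phi)}\overline{E(\phi)}H(\phi)\,d\phi$,
so $P/H$ is bounded near $\pi$ by Equation \ref{tail}.
\end{proof}

\begin{lemma}\label{boundary}
A limit of regular filters is either regular or improvable.
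\end{lemma}

\begin{proof}
Along a subsequence the zeros $t_k$ converge. Division of a polynomial by $z-t$ is
continuous in the polynomial and in $t$, so the functions $G_{t_k}$ converge as
well. The limit filter satisfies Equation \ref{prod} and satisfies (R1) to (R3)
with weak inequalities. If it is not regular then one of these is an equality.

If $c_0=1$ then $\rho(0)=0$, so $\rho=0$ and $H=1$, and case (a) of Lemma
\ref{cases} applies. If $t_N=M$ then $c_M=0$, so $H$ is a combination of the $N+1$
monomials $1,x^n,\dots,x^{M-1}$. By Descartes' rule of signs it has at most $N$
positive zeros, and case (a) applies again. If $c_0=0$ then case (b) applies, and
if some $G_{t_k}(\pi)=0$ then case (c) applies. The remaining possibility is that
(R3) holds strictly and some $t_{k+1}-t_k=1$, which is case (d).
\end{proof}

\section{The Simplest Case: The Maximally Flat Filter}

One regular filter is needed as a starting point. It is supplied by Herrmann's
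maximally flat filter [13], for which all the zeros in Equation \ref{factor} are
at $x=1$:
\begin{equation}
H_*=(1-x)^{N+1}\left\{(1-x)^{-N-1}\right\}.
\end{equation}
For this filter $\sigma$ turns out to be a Krawtchouk polynomial. The spacing of
the zeros of such polynomials is known, see [14], but the short argument is
included.

\begin{lemma}\label{flat}
The filter $H_*$ is regular.
\end{lemma}

\begin{proof}
The derivative of $H_*$ with respect to $x$ has degree at most $M-1$ and is
divisible by $x^{n-1}(1-x)^N$, so it is a constant multiple of this product.
Therefore $H_*$ decreases from one to zero, and its mean $c_0$ over
$0\leq\theta\leq\pi$ satisfies (R1). For a constant $C>0$,
\begin{equation}\label{U}
U:=-\frac{dH_*}{d\theta}=i\,\B[\sigma]=C\sin^{2n-1}(\theta/2)\cos^{2N+1}(\theta/2).
\end{equation}

The zero of $U$ at $\pi$ gives $\sum_j\omega_j\sigma(j)j^k=0$ for $k\leq2N$. So
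$\sigma$ is an orthogonal polynomial of degree $2N+1<2M$ for the weights
$\omega_j$, and its zeros are real, simple and in $(-M,M)$. There is an integer
strictly between any two zeros $t$ and $t'$. Otherwise the polynomial
$\sigma(z)^2/((z-t)(z-t'))$ would be nonnegative at all the sample points and
positive at some, whereas orthogonality makes its weighted sum zero.

Equation \ref{U} gives $(U\sin\theta)'=((M+1)\cos\theta+n-N-1)U$. Comparing
Fourier coefficients and using $(M+1\pm j)\omega_{j\pm1}=(M\mp j)\omega_j$ gives
\begin{equation}\label{diff}
(M-z)\sigma(z+1)+(M+z)\sigma(z-1)=2(n-N-1)\sigma(z)
\end{equation}
at the $2M+1$ sample points, and hence identically. Let $t$ be a zero of $\sigma$
such that $(t,t+1]$ contains no zero, as is true of the largest zero. By Equation
\ref{diff}, $\sigma(t-1)\sigma(t+1)<0$, so $(t-1,t]$ contains an odd number of
zeros. Three zeros there would enclose two integers less than one apart. So $t$ is
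the only zero in $[t-1,t]$, and the argument can be repeated at the next zero to
the left. This proves (R2).

For a zero $t$ let $g(z)=\sigma(z)/(z-t)$. Since $H_*(\pi)=0$, Equation \ref{Gdef}
gives $G_t(\pi)=\sum_j\omega_jg(j)$. The product $g(z)(g(z)-g(t))$ is $\sigma$
times a polynomial of lower degree, and $g(t)=\sigma'(t)$. Therefore
\[
\sigma'(t)\,G_t(\pi)=\sum_j\omega_j\,g(j)^2>0 .
\]
The signs of $\sigma'(t_k)$ alternate, starting from $\sigma'(0)=\rho(0)>0$. This
proves (R3).
\end{proof}

\section{The General Case of a Rising Spectrum}

\begin{proof}[Proof of Theorem \ref{opt}]
First consider the rising spectrum $f_a=\sin\theta\,\mathbf 1_{[a,\pi]}$. Its
optimal response changes sign at least $N+1$ times in $(a,\pi)$. Otherwise
$P=x^n\prod_l(1-x/x_l)$, with one factor for each sign change, would belong to
$\V$ and would violate Equation \ref{normal}. By Equation \ref{factor} this
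response tends to $H_*$ as $a\to\pi$. By Lemma \ref{flat} and openness, $a$ can be
fixed so that the optimal filter for $f_a$ is regular.

Now let $f$ be any rising spectrum. The spectra $(1-\lambda)f_a+\lambda f$,
$0\leq\lambda\leq1$, are rising. Their optimal filters depend continuously on
$\lambda$, because Equation \ref{normal} is a nonsingular linear system. The set
of $\lambda$ for which the optimal filter is regular contains zero and is open in
$[0,1]$. None of these optimal filters is improvable, so by Lemma \ref{boundary}
the set is also closed. The optimal filter for $f$ is therefore regular, and
Lemma \ref{weights} gives the weights.
\end{proof}

The proof of Theorem \ref{dom} follows the pattern of Wald's complete class
theorem [15], in which a procedure that cannot be bettered is exhibited as a limit
of procedures that are optimal for some prior.

\begin{proof}[Proof of Theorem \ref{dom}]
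It will first be shown that for any exact filter $c$ there is a regular filter
$c'$ with $s_f(c')\leq s_f(c)$ for all rising $f$. For this purpose $c$ can be
taken to be symmetric, with response $H_0$. For $H\in1+\V$ define the excess
\[
e_a(H)=\max\left(\ip HH_a-\ip{H_0}{H_0}_a,\;0\right).
\]
The filters with $e_a(H)=0$ for all $a$ form a compact convex set $\mathcal K$
that contains $H_0$. Let $\widehat H$ be the unique minimizer of $\ip HH_0$ on
$\mathcal K$. By Equation \ref{better}, $\widehat H$ is not improvable.

For $l=1,2,\dots$ let $H_l$ minimize over $1+\V$ the coercive and continuously
differentiable function
\begin{equation}
J_l(H)=\ip HH_0+l\int_0^\pi e_a(H)^2\,da .
\end{equation}
Setting its derivative in the direction $P\in\V$ to zero gives
\[
\ip{H_l}P_0+2l\int_0^\pi e_a(H_l)\,\ip{H_l}P_a\,da=0 .
\]
This is Equation \ref{normal} for the rising spectrum
$\left(1+2l\int_0^\theta e_a(H_l)\,da\right)\sin\theta$. By the preceding proof
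$H_l$ is regular.

Now $J_l(H_l)\leq J_l(\widehat H)=\ip{\widehat H}{\widehat H}_0$. The $H_l$ are
therefore bounded, and any limit point $H$ satisfies
$\ip HH_0\leq\ip{\widehat H}{\widehat H}_0$ and $\int_0^\pi e_a(H)^2da=0$. Since
$e_a(H)$ is continuous in $a$, the limit point is in $\mathcal K$ and must be
$\widehat H$. By Lemma \ref{boundary}, $\widehat H$ is regular. By Equation
\ref{layer} it is the required filter $c'$.

If $c$ is as in the theorem then $c'\neq c$, by Lemma \ref{weights}. Strict
convexity gives $s_f((c+c')/2)<s_f(c)$ for every rising $f$. Applying the first
part of the proof to the exact filter $(c+c')/2$, and then Lemma \ref{weights},
gives $w$.
\end{proof}

\section{The Case of a Spectrum That Rises More Slowly}

This section proves Theorem \ref{sharp}. A large jump in the spectrum puts a small
and rapid ripple on the optimal coefficients. When $\gamma<1$ the ripple can be
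steeper than the curve that carries it, so that one zero crossing splits into
many. This will be shown for a limiting problem that Laguerre polynomials solve,
and then transferred to a finite filter. Throughout, $\mu=\gamma/2<1/2$ and
$n\geq2$.

\paragraph{The limiting problem.}
For an integer $\ell\geq n$, let $Q$ be the polynomial of degree at most $\ell$
that minimizes
\begin{equation}\label{limit}
\int_0^\infty\xi^\gamma e^{-\xi^2}Q(\xi^2)^2\,d\xi
\quad\text{subject to}\quad e^{-y/2}Q(y)=1+O(y^n),
\end{equation}
and let
\begin{equation}
\Phi(t)=\frac1\pi\int_0^\infty e^{-\xi^2/2}Q(\xi^2)\cos(t\xi)\,d\xi .
\end{equation}
It will be shown that $\Phi$ changes sign more than $d$ times when $\ell$ is large.

The minimizer is characterized by the constraint and by orthogonality to
$y^n,\dots,y^\ell$ for the weight $y^{\mu-1/2}e^{-y}$. The Laguerre polynomials
$L_\ell^{(\nu_k)}$ with $\nu_k=\mu+\frac12+k$, $0\leq k<n$, all have this
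orthogonality. So the minimizer is
\begin{equation}
Q=\sum_{k=0}^{n-1}\beta_k\,\ell^{-\nu_k}L_\ell^{(\nu_k)}
\end{equation}
provided that the $\beta_k$ can be chosen to meet the constraint. The standard
formulas [16, Section 5.1] are
\begin{equation}\label{laguerre}
L_\ell^{(\nu)}(y)=\sum_{m=0}^\ell\binom{\ell+\nu}{\ell-m}\frac{(-y)^m}{m!},\qquad
\sum_{\ell\geq0}e^{-y/2}L_\ell^{(\nu)}(y)z^\ell
=\frac{\exp\left(-\frac y2\,\frac{1+z}{1-z}\right)}{(1-z)^{\nu+1}} .
\end{equation}
Replace $y$ by $y/\ell$ in the constraint and let $\ell\to\infty$. By the first
formula the $n$ linear equations for the $\beta_k$ tend to
$\sum_k\beta_k/\Gamma(\nu_k+m+1)=\delta_{m0}$, $0\leq m<n$. By the beta integral
these limiting equations can be written as
\begin{equation}
\int_0^1v^{m-1/2}(1-v)^\mu R(v)\,dv=\sqrt\pi\,\delta_{m0},\qquad
R(v)=\sum_{k=0}^{n-1}\frac{\beta_k(1-v)^k}{\Gamma(\mu+k+1)} .
\end{equation}
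This is a nonsingular Gram system for $R$. Hence the $\beta_k$ exist for large
$\ell$ and converge. From now on $R$ denotes the polynomial formed from their
limits. It is nonzero and is orthogonal to the polynomials of degree less than
$n-1$ for the weight $v^{1/2}(1-v)^\mu$. So it has $n-1$ simple zeros in $(0,1)$
and no others. In particular $R(1)\neq0$, so the limit of $\beta_0$ is not zero.
Fix a zero $v_0$ of $R$ and a compact interval $J\subset(0,1)$ with $v_0$ in its
interior.

\paragraph{The ripple.}
Put $y=\xi^2$ in the second formula of Equation \ref{laguerre}, take the Fourier
transform of the Gaussian, and extract the coefficient of $z^\ell$ on the circle
$z=e^{-\zeta}$, $\zeta=1/\ell+i\phi$. The result is
\begin{equation}
I(v):=\sqrt{2\pi}\,\ell^{\mu+1/2}\,\Phi\big(2\sqrt{\ell v}\,\big)
=\frac1{2\pi}\int_{-\pi}^{\pi}A(\zeta)\,e^{\ell h(\zeta)}\,d\phi ,
\end{equation}
where
\[
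h(\zeta)=\zeta-2v\tanh(\zeta/2),\qquad
A(\zeta)=(1+e^{-\zeta})^{-1/2}\sum_{k=0}^{n-1}\beta_k\,\ell^{-k}(1-e^{-\zeta})^{-\mu-1-k}.
\]
The integrand is periodic in $\phi$, and $|e^{\ell h}|\leq e$ because
$\re\tanh(\zeta/2)>0$. The phase $h(i\phi)/i=\phi-2v\tan(\phi/2)$ has just two
stationary points in $(-\pi,\pi)$, at $\pm\phi_v$ with $\cos^2(\phi_v/2)=v$, and
they are nondegenerate. A fixed smooth even partition of unity splits the integral
into a part near $\phi=0$, a part near $\phi=\pm\pi$ and a middle part. It is
chosen so that the supports of the first two parts avoid $\pm\phi_v$ for all
$v\in J$, and the support of the middle part avoids $0$ and $\pm\pi$. All the
estimates below are uniform for $v\in J$.

Near $\phi=\pm\pi$ the function $1/h'$ has a double zero at $\zeta=\pm i\pi$, where
$A$ has an inverse square root singularity. So $A/h'$ and its derivative are
bounded, and one integration by parts shows that this part is $O(1/\ell)$.

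In the middle part $\ell h(\zeta)=\ell h(i\phi)+h'(i\phi)+O(1/\ell)$, and $A$
converges to a function without zeros. Both statements hold together with all
derivatives in $\phi$. The method of stationary phase [17, Section 7.7] gives
complex conjugate contributions from $\pm\phi_v$, so this part equals
\begin{equation}\label{ripple}
\ell^{-1/2}\left(B(v)\cos\left(\ell\Psi(v)+\chi(v)\right)+o(1)\right),\qquad
\Psi(v)=\phi_v-2v\tan(\phi_v/2).
\end{equation}
Here $B>0$ and $\chi$ are continuous and independent of $\ell$, and
$\Psi'(v)=-2\tan(\phi_v/2)\neq0$.

Let $S(v)$ be the part near $\phi=0$, which is real. There $h'$ is bounded away
from zero, and $|\zeta|\geq1/\ell$ gives $A=O(|\zeta|^{-\mu-1})$ and
$A'=O(|\zeta|^{-\mu-2})$. For $T\geq1$, integration by parts shows that the range
$|\phi|>T/\ell$ contributes $O(\ell^\mu T^{-\mu-1})$. In the range
$|\phi|\leq T/\ell$ substitute $\zeta=\tau/\ell$. Letting $\ell\to\infty$ and then
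$T\to\infty$ gives
\begin{equation}
\ell^{-\mu}S(v)\longrightarrow\sum_k\frac{\lim\beta_k}{2\pi i}
\int_{1-i\infty}^{1+i\infty}\tau^{-\mu-1-k}e^{(1-v)\tau}d\tau=(1-v)^\mu R(v).
\end{equation}
So for large $\ell$ the function $S$ has a zero $v_\ell$, with $v_\ell\to v_0$.
Differentiation with respect to $v$ multiplies the integrand by
$-2\ell\tanh(\zeta/2)$. One integration by parts removes the factor $\ell$ and
leaves
\begin{equation}
S'(v)=O\left(\int_{-\pi}^\pi|\zeta|^{-\mu-1}d\phi\right)=O(\ell^\mu\log\ell).
\end{equation}

For any fixed $C$ it follows that $S=O(\ell^{\mu-1}\log\ell)$ on the interval
$|v-v_\ell|\leq C/\ell$. This is $o(\ell^{-1/2})$ because $\gamma<1$. On that
interval the whole of $I(v)$ is therefore given by Equation \ref{ripple}, and the
argument of the cosine runs through a range of length $2C|\Psi'(v_0)|+o(1)$.
Taking $C$ large and then $\ell$ large gives $d+2$ points at which $\Phi$ is
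nonzero with alternating signs. This $\ell$ is now fixed.

\paragraph{The finite filter.}
For a positive integer $r$ let $M=r+\ell$, and consider the members of $1+\V$ that
are divisible by $(1-x)^r$. They have the form
\[
H=(1-x)^r\,\widetilde Q(2rx),\qquad\deg\widetilde Q\leq\ell,\qquad
(1-y/(2r))^r\,\widetilde Q(y)=1+O(y^n).
\]
Let $H^{(r)}$ be the one that minimizes $\int_0^\pi H^2\theta^\gamma d\theta$. With
$\theta=\xi\sqrt{2/r}$ and $r\to\infty$, the quantities $2rx$ and $(1-x)^r$ tend to
$\xi^2$ and $e^{-\xi^2/2}$. For $0\leq\theta\leq\pi$ they are bounded by $\xi^2$ and
$e^{-2\xi^2/\pi^2}$. By dominated convergence the rescaled quadratic form in
$\widetilde Q$ tends to the positive definite form in Equation \ref{limit}. The
constraints, which fix the first $n$ coefficients of $\widetilde Q$, also converge.
So the minimizing $\widetilde Q$ tends to $Q$. By dominated convergence again, the
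coefficients of $H^{(r)}$ satisfy
\[
\sqrt{r/2}\;c_j\longrightarrow\Phi(t)\quad\text{when }j\sqrt{2/r}\to t .
\]
Hence $r$ can be fixed so that they change sign more than $d$ times.

It remains to replace the divisibility condition by a jump in the spectrum. In
Equation \ref{bad} take $b=\pi-\eta$ and $K=\eta^{1-4r}$, and write
$H=\sum_{k=0}^Mh_k(1-x)^k$. Rescaling the variable $1-x$ and using the equivalence
of norms on polynomials of degree at most $M$ gives, for small $\eta$,
\begin{equation}
K\int_b^\pi H^2\theta^\gamma d\theta\asymp\sum_{k=0}^Mh_k^2\,\eta^{4(k-r)+2},
\end{equation}
with constants independent of $H$ and $\eta$. For $H^{(r)}$ this term tends to zero
with $\eta$. Comparison with $H^{(r)}$ then shows that the optimal filters for $f$
stay bounded as $\eta\to0$. It also shows that any limit point has $h_k=0$ for
$k<r$ and has a value of $\int_0^\pi H^2\theta^\gamma d\theta$ no larger than that
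of $H^{(r)}$. The optimal filters therefore converge to $H^{(r)}$, and for small
$\eta$ their coefficients change sign more than $d$ times. Together with Lemma
\ref{fit} this proves Theorem \ref{sharp}.\qed

\medskip
The spectrum in Equation \ref{bad} is the sum of $\theta^\gamma$ and a rising
spectrum, because $b>\pi/2$. No other exact filter can match its optimal filter on
both parts. So for each $d\geq2$, Theorem \ref{dom} becomes false for some $q$ if
even the single spectrum $\theta^\gamma$, $0\leq\gamma<1$, is added to the rising
ones. This applies in particular to the white noise gain, which is the case
$\gamma=0$.

\section{Conclusion}

The weights of Henderson [7] and Oxby [3] are instances of a general fact. For
midpoint smoothing with any rising spectrum, a positively weighted polynomial fit
attains the best smoothness available to any FIR filter of the same length that
preserves the same polynomials. The weights are obtained by solving the linear
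system in Equation \ref{normal} and carrying out the division in Equation \ref{w}.
They may depend on the degree as well as on the spectrum. Every exact filter
outside the family of positively weighted fits is beaten by one inside it on all
of these measures together.

Theorem \ref{sharp} shows that monotonicity of the spectrum alone does not give
these conclusions, although particular spectra that are not rising may still do
so. The unweighted stopband energy used in [5] and [6] is covered here only when
the band edge is at least $\pi/2$. For lower band edges the results apply to the
stopband energy weighted by $\sin\theta$ or by any other rising spectrum. The
unweighted case with a lower edge is not settled by this paper, and neither is the
case of the peak stopband gain.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2.2em}\setlength{\labelwidth}{1.8em}\setlength{\itemsep}{0pt}}
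\item[{[1]}] Savitzky, A. and Golay, M.J.E. ``Smoothing and differentiation of data by simplified least squares procedures'' \emph{Anal. Chem.} 36 (1964) 1627--1639

\item[{[2]}] Turton, B.C.H. ``A novel variant of the Savitzky-Golay filter for spectroscopic applications'' \emph{Meas. Sci. Technol.} 3 (1992) 858

\item[{[3]}] Oxby, P.W. ``An optimal weighting function for the Savitzky-Golay filter'' arXiv:2111.11667 (2021)

\item[{[4]}] Schmid, M., Rath, D. and Diebold, U. ``Why and how Savitzky-Golay filters should be replaced'' \emph{ACS Meas. Sci. Au} 2 (2022) 185--196

\item[{[5]}] Kennedy, H.L. ``Improving the frequency response of Savitzky-Golay filters via colored-noise models'' arXiv:1912.08341 (2019)

\item[{[6]}] Kennedy, H.L. ``Digital filters with vanishing moments for shape analysis'' arXiv:1912.07133 (2019), Section 4.2

\item[{[7]}] Henderson, R. ``Note on graduation by adjusted average'' \emph{Trans. Actuar. Soc. Amer.} 17 (1916) 43--48

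\item[{[8]}] Greville, T.N.E. ``On stability of linear smoothing formulas'' \emph{SIAM J. Numer. Anal.} 3 (1966) 157--170

\item[{[9]}] Luati, A. and Proietti, T. ``On the equivalence of the weighted least squares and the generalised least squares estimators, with applications to kernel smoothing'' \emph{Ann. Inst. Statist. Math.} 63 (2011) 851--871

\item[{[10]}] Sidorenko, A. and Riedel, K.S. ``Sufficient conditions for a linear estimator to be a local polynomial regression'' (1993), arXiv:1803.06050

\item[{[11]}] Kravitz, N. and Steinerberger, S. ``The smoothest average: Dirichlet, Fej\'er and Chebyshev'' \emph{Bull. London Math. Soc.} 53 (2021) 1801--1815

\item[{[12]}] Gait\'an, J., Garz\'on, C. and Madrid, J. ``The smoothest average and some extremal problems for polynomials'' arXiv:2604.25074 (2026)

\item[{[13]}] Herrmann, O. ``On the approximation problem in nonrecursive digital filter design'' \emph{IEEE Trans. Circuit Theory} 18 (1971) 411--413

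\item[{[14]}] Krasikov, I. and Zarkh, A. ``On zeros of discrete orthogonal polynomials'' \emph{J. Approx. Theory} 156 (2009) 121--141

\item[{[15]}] Wald, A. ``Statistical Decision Functions'' Wiley, 1950

\item[{[16]}] Szeg\H{o}, G. ``Orthogonal Polynomials, 4th Ed.'' American Mathematical Society, 1975

\item[{[17]}] H\"ormander, L. ``The Analysis of Linear Partial Differential Operators I, 2nd Ed.'' Springer, 1990
\end{list}
\end{document}
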